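# The attainable $\ell_r$ norm scaling laws under $\ell_p$ bias: the threshold $2(p-1)$ is optimal over all designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Louis (2025) describe the $\ell_r$ norms of the minimum-$\ell_p$ interpolator under isotropic Gaussian design by an elbow in the sample size and a threshold $r_\star=2(p-1)$. They ask how both change under other designs. For noiseless single-spike targets we answer this for all design matrices at once, at the level of exponents. For every $p\in(1,2)$ and every polynomial aspect ratio, a function of $1/r$ is the scaling law of some design sequence if and only if it is convex, has slopes in $[0,1]$, and satisfies three explicit inequalities. The Gaussian law is the unique law of optimal accuracy, and no design has a lower threshold. When $d/n\to\kappa>1$, the attainable thresholds are exactly $[2(p-1),p)$, and we find the exact trade-off between accuracy and norm growth. The construction selects rows of a Walsh–Hadamard matrix in stages, each of which adds one prescribed layer of coefficients to the interpolator.

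## 1 Introduction

A parameter norm is a useful capacity measure only if we know how it responds to more data. That response depends on the inductive bias, on the norm being measured, and on the design. Zhang and Louis (2025) studied the first two for the minimum-$\ell_p$ interpolator $\widehat w$, with $n$ isotropic Gaussian samples in dimension $d$. Put $q=p/(p-1)$ and $r_\star=2(p-1)$. For a noiseless single spike their formulas read

$$
\|\widehat w\|_r\asymp
\begin{cases}
d^{1/r-1}\sqrt n,& n\ll d^{2/q},\\
\max\{1,\ d^{1/r}n^{-1/r_\star}\},& n\gg d^{2/q}.
\end{cases}\tag{1}
$$

The elbow is at $n\asymp d^{2/q}$. When $d\asymp n$, norms with $r>r_\star$ plateau and norms with $r<r_\star$ grow. Their first open direction is to determine how the elbow and threshold move when the design is no longer isotropic Gaussian.

Could a better design make more norms plateau? Does every design produce one spike and one bulk? We settle both questions by listing all possible scaling laws.

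*Our contributions:*

1. **A complete classification.** Theorem 3.1 gives necessary and sufficient conditions for a scaling law to be attainable. It covers both sides of the elbow and all $r\in[p-1,p]$, which contains the original range $[1,p]$.
2. **Optimality of the Gaussian threshold.** No design lowers the threshold. A design can slow the growth of the remaining norms only by losing accuracy, at a rate we determine exactly. The underlying lower bound holds for arbitrary targets and labels (Proposition 3.2).
3. **Designs with arbitrarily many bulks.** Every law allowed by the conditions occurs, including strictly convex ones. Hence no maximum of finitely many spike and bulk terms describes all designs.

**Implications for practice.** A measured plateau threshold does not identify the bias $p$. In the proportional regime of our model, a threshold $r_0$ is compatible with every $p\in(1,2)$ satisfying $r_0<p\le1+r_0/2$, and with no other.

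## 2 Related work

**Minimum-$\ell_p$ interpolation.** Koehler et al. (2021) and Donhauser et al. (2022) bound the minimized norm and the risk for Gaussian covariates. Kur and Bizeul (2026) and Kur and Pathak (2026) obtain sharp rates through Banach space geometry. Barzilai and Shamir (2026) treat independent sub-Gaussian features, and Adamczak et al. (2026) treat anisotropic covariances. These works start from a class of distributions and bound the risk. We ask which norm profiles any design can produce.

**Bounds valid for every design.** For $p=2$, a trace argument shows that a predictor in the span of $n$ samples misses a fraction $1-n/d$ of a random target (Warmuth and Vishwanathan, 2005; compare Welch, 1974). Our lower bound applies this argument to the dual certificate, which is how $2(p-1)$ arises.

At the single index $r=p$, the problem has been studied in another language. The recovered spike coefficient is the $\ell_q$ *sensitivity* of that feature, and the sensitivities sum to a number between $n/2$ and $n^{q/2}$ (see Woodruff and Yasuda, 2023). Condition (C3) below and the optimality of the elbow are versions of these known bounds. Our contribution is the joint description over all $r$, and above all the proof that there are no further constraints.

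**Prescribed learning curves.** Chen et al. (2021) construct distributions for which the least-squares risk has a prescribed pattern of ascents and descents. Our construction has a similar aim for a different quantity and a nonlinear estimator.

**Proof techniques.** The dual formulation and the spike/bulk viewpoint follow Zhang and Louis (2025), but we use none of their estimates. The construction uses Khintchine's inequality, Clarkson's (1936) inequality, and the standard device of splitting coordinates in a subspace of $\ell_p$.

## 3 Scaling laws of the minimum $\ell_p$-norm interpolator over all designs

**Data and settings.** Fix $p\in(1,2)$. A *design* is a matrix $X\in\mathbb R^{n\times d}$ of rank $n<d$ with no zero column. For labels $Y$, let

$$
\widehat w=\arg\min\{\|w\|_p: Xw=Y\}.
$$

Unless stated otherwise, $Y=Xe_j$ for a coordinate $j$, and $v'$ denotes a vector $v$ with its $j$th coordinate set to zero. We use $\|v\|_r=(\sum_k|v_k|^r)^{1/r}$ for all $r>0$. The basic quantity is the *bulk-to-spike ratio*

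$$
R_r=\|\widehat w'\|_r/\widehat w_j .
$$

By Lemma A.1, it determines both the norms and the errors:

$$
\|\widehat w\|_r=\frac{(1+R_r^r)^{1/r}}{1+R_p^p},\qquad
\|\widehat w-e_j\|_r=\frac{(R_p^{pr}+R_r^r)^{1/r}}{1+R_p^p}.\tag{2}
$$

A sequence of designs is in *regime* $t\in(0,1]$ if $d\to\infty$, $n=d^{t+o(1)}$ and $\limsup n/d<1$. It has *scaling law* $\rho:[\frac1p,\frac1{p-1}]\to\mathbb R$ if, for each $r\in[p-1,p]$,

$$
R_r=d^{\rho(1/r)+o(1)}\quad\text{uniformly in }j.
$$

Uniformity in $j$ expresses that the design does not know where the spike is. By (2),

$$
\|\widehat w\|_r=d^{\,\rho(1/r)_+-p\,\rho(1/p)_++o(1)}.
$$

We call $\rho$ a *learning law* if $\rho(1/p)<0$. In that case $\|\widehat w-e_j\|_r=d^{\rho(1/r)+o(1)}$. Both lines of (1) correspond to the single affine law

$$
\rho_G(x)=x-t/r_\star .
$$

Appendix B confirms that isotropic Gaussian designs have this law with high probability.

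### 3.1 Main theorem

**Theorem 3.1 (Attainable scaling laws).** *Fix $p\in(1,2)$ and $t\in(0,1]$. A function $\rho$ is the scaling law of some sequence of designs in regime $t$ if and only if:*

- **(C1)** *$\rho$ is convex and all its difference quotients lie in $[0,1]$;*
- **(C2)** *$\rho(1/r_\star)\ge(1-t)/r_\star$;*
- **(C3)** *$\rho(1/p)\le(1-t)/p$;*
- **(C4)** *the right derivative at $1/p$ is at least $p\max\{\rho(1/p),\,-(p-1)\rho(1/p)\}$.*

*For $t=1$, the designs can be chosen with $d/n\to\kappa$ for any prescribed $\kappa>1$.*

Condition (C2) is where the threshold enters. It has a finite-sample counterpart for arbitrary targets.

**Proposition 3.2 (No design learns in $\ell_{r_\star}$).** *Fix a design $X$. Let $w^\star$ be obtained from any fixed vector by a uniformly random permutation and independent uniformly random signs. For any labels $Y$, noisy or not,*

$$
\mathbb E\|\widehat w-w^\star\|_{r_\star}^{r_\star}\ \ge\ 4^{p-2}\Big(1-\frac nd\Big)\|w^\star\|_{r_\star}^{r_\star}.
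$$

**Remark 3.3 (Why the classification is noiseless).** Let $X$ be isotropic Gaussian and $Y=Xw^\star+\xi$, with independent noise $\xi\sim\mathcal N(0,\sigma^2I)$. For $r>1$, every interpolator $w$ satisfies

$$
\|\xi\|_2^2=\langle X^\top\xi,w-w^\star\rangle\le\|X^\top\xi\|_{r/(r-1)}\|w-w^\star\|_r .
$$

Since $X^\top\xi/\|\xi\|_2$ is standard Gaussian, $\|w-w^\star\|_r\gtrsim\sigma\sqrt n\,d^{1/r-1}$ with high probability. This diverges when $\sigma>0$ is fixed, $d\asymp n$ and $r<2$. The proportional-regime plateau, which Zhang and Louis state for all $\sigma$, therefore requires vanishing noise.

*Proof sketch of Theorem 3.1.* The interpolator is a normalized coordinatewise power of the vector $u$ of least $\ell_q$ norm in the row space with $u_j=1$. Under this power, $\ell_{r_\star}$ corresponds to $\ell_2$. The smallest and largest leverage scores then give (C2) and (C3), and comparing the certificates of different spikes gives (C4).

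For the converse, approximate $\rho$ by a maximum of lines. Each line represents a layer of coordinates of comparable size. Given a design made of Walsh characters, we enlarge the underlying group and extend each character in a limited number of randomly chosen ways. Parseval's identity forces the certificate to place a prescribed $\ell_2$ mass on the new coordinates. A flat competitor and uniform convexity show that this mass is spread evenly and that the earlier layers survive. Two elementary operations then set the rank and dimension. The full proof is in Appendix A.

## 4 Corollaries for thresholds and random designs

### 4.1 The best and worst thresholds

**Corollary 4.1.** *Let $\rho$ be a scaling law in regime $t$.*

1. *We have $\rho\ge\rho_G$ on $[1/p,1/r_\star]$. If $\rho(1/p)=\rho_G(1/p)$, then $\rho=\rho_G$ everywhere.*
2. *Learning laws exist exactly when $t>2/q$.*
3. *Each learning law has a threshold $r_0$ such that $\|\widehat w\|_r\to1$ for $r>r_0$, while $\|\widehat w\|_r$ grows polynomially for $r<r_0$. The set of attainable thresholds is exactly $[r_\star/t,\ p)$.*

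*Proof.* Condition (C2) says $\rho(1/r_\star)\ge\rho_G(1/r_\star)$. Slopes are at most one, so the inequality persists to the left. Equality at $1/p$ forces slope one on $[1/p,1/r_\star]$, and then everywhere by convexity.

A learning law therefore needs $\rho_G(1/p)<0$, that is, $t>2/q$. It is strictly increasing by (C1) and (C4), and $\rho(t/r_\star)\ge0$. So it has a unique zero $1/r_0\in(1/p,t/r_\star]$, and (2) gives the behavior on either side.

Conversely, $\rho(x)=x-1/r_0$ satisfies (C1)–(C3) for every such $r_0$. It satisfies (C4) because $p(p-1)(1/r_\star-1/p)=1-p/2<1$. ∎

**Interpretation.** The Gaussian elbow and threshold cannot be improved by any design. Moreover, matching the Gaussian $\ell_p$ accuracy forces every other exponent in (1).

### 4.2 Accuracy against norm growth

**Corollary 4.2.** *Let $d/n\to\kappa>1$, put $\varepsilon_G=1/r_\star-1/p$, and fix $\varepsilon\in(0,\varepsilon_G]$ and $r\in[p-1,r_\star]$. Among scaling laws with $\|\widehat w-e_j\|_p=n^{-\varepsilon+o(1)}$, the growth exponent of $\|\widehat w\|_r$ takes exactly the values in*

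$$
\Big[\ \frac{\varepsilon}{\varepsilon_G}\Big(\frac1r-\frac1{r_\star}\Big),\ \ \frac1r-\frac1p-\varepsilon\ \Big].
$$

*Proof.* We have $\rho(1/p)=-\varepsilon$ and $\rho(1/r_\star)\ge0$. Convexity gives the lower endpoint, and the slope bound gives the upper one. The laws $(\varepsilon/\varepsilon_G)\rho_G$ and $x-1/p-\varepsilon$ attain them. Both satisfy (C1)–(C4), as do their convex combinations. ∎

**Interpretation.** Halving the Gaussian growth exponent costs at least half of the accuracy exponent.

Laws need not be affine. For $t=1$, the average of $\rho_G$ and $\frac{p(p-1)}2(x-1/p)^2$ is a strictly convex learning law. They are not arbitrary convex functions either. For $0<\varepsilon<\varepsilon_G$, the function $\max\{-\varepsilon,\rho_G\}$ satisfies (C1)–(C3) but violates (C4).

### 4.3 Independent samples

**Corollary 4.3.** *Every law in Theorem 3.1 is attained almost surely by i.i.d. Gaussian rows whose covariance has $n$ eigenvalues equal to one and the rest zero. It is also attained, with probability tending to one, by i.i.d. centered rows with identity covariance.*

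*Proof.* The interpolator depends only on the row space. Let $P$ be the orthogonal projection onto the row space of a design from Theorem 3.1. Then $n$ samples from $\mathcal N(0,P)$ span this space almost surely.

For the second claim, put $\delta=n^{-2}$ and sample from

$$
(1-\delta)\,\mathcal N\big(0,P/(1-\delta)\big)+\delta\,\mathcal N\big(0,(I-P)/\delta\big).
$$

This mixture has covariance $I$. With probability at least $1-1/n$, all samples come from its first component. ∎

Thus neither the covariance spectrum nor isotropy determines the law. For Gaussian rows, a bound on the condition number does limit how far the threshold moves.

**Proposition 4.4.** *Let $d/n\to\kappa>1$ and $0\le c<1-2/q$. If the rows are i.i.d. $\mathcal N(0,\Sigma)$ and $\Sigma$ has condition number at most $d^c$, then with high probability*

$$
R_r\le d^{\,1/r-(1-c)/r_\star+o(1)}\quad\text{for all $j$ and all }r\in[p-1,p].
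$$

*In particular, every norm with $r>2(p-1)/(1-c)$ plateaus. For $\kappa>2$ and even $d$, equality holds when the columns come in pairs $g_i\pm d^{-c/2}\tilde g_i$, where all $g_i,\tilde g_i$ are independent standard Gaussian vectors.*

The proof is in Appendix B.

## 5 Conclusion and discussion

The number $2(p-1)$ first appeared as the point where a Gaussian exponent changes sign. It is in fact the lowest threshold that any design can have, and Theorem 3.1 lists every way in which a scaling law can differ from the Gaussian one.

**Intuition behind the threshold.** The vector $\operatorname{sgn}(\widehat w)|\widehat w|^{p-1}$ lies in an $n$-dimensional subspace. Such a subspace cannot approximate all $d$ coordinate vectors in $\ell_2$. Undoing the power turns this into an obstruction in $\ell_{2(p-1)}$.

**Scope and limitations.** The classification concerns exponents, noiseless single spikes, and designs for which all spikes share the same exponents. Laws are realized along a sequence of dimensions, for one value of $t$ at a time.

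*Future directions:*

- **Larger $r$.** The stability estimate in Lemma A.4 gives sharp control only for $r\le p$.
- **Nested designs.** It remains to determine which families $(\rho_t)_t$ arise when rows are added to a single design.

## Appendix A. Classification of scaling laws

Let $V$ be the row space of $X$, $K=V^\perp$ its kernel, and $P$ the orthogonal projection onto $V$. Write $Jv=\operatorname{sgn}(v)|v|^{q-1}$, coordinatewise. The *certificate* of spike $j$ is

$$
u=u^{(j)}=\arg\min\{\|v\|_q: v\in V,\ v_j=1\}.
$$

### A.1 Key lemmas and proof outline

**Roadmap.** Lemma A.1 expresses the interpolator through $u$, and Lemma A.2 recognizes flat vectors. Lemmas A.3 and A.4 add one layer to a design. Lemma A.5 raises the rank without changing the law. Section A.2 proves necessity and then assembles the construction.

#### A.1.1 Duality and flatness

**Lemma A.1.** *Put $B=\|u'\|_q^q$. Then*

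$$
\widehat w=\frac{Ju}{1+B},\qquad R_r=\|u'\|_{(q-1)r}^{q-1},\qquad R_p^p=B.
$$

*The kernel contains a vector with $j$th coordinate one if and only if $B>0$. In that case the one of least $\ell_p$ norm is $z=z^{(j)}=e_j-Ju'/B$, and*

$$
\|z'\|_p=1/\|u'\|_q,\qquad R_r=\|z'\|_r/\|z'\|_p^q.\tag{3}
$$

*Proof.* For $v\in V$, first-order optimality gives $\langle Ju,v-v_ju\rangle=0$. So $w=Ju/\|u\|_q^q$ satisfies $\langle w,v\rangle=v_j$ on $V$, which means $Xw=Xe_j$. Every interpolator has inner product one with $u$, and hence $\ell_p$ norm at least $1/\|u\|_q=\|w\|_p$. By strict convexity $w=\widehat w$.

Any $\tilde z\in K$ with $\tilde z_j=1$ has $\langle\tilde z',u'\rangle=-1$. This forces $B>0$ and $\|\tilde z'\|_p\ge1/\|u'\|_q$. If $B>0$, then $\frac{1+B}B(e_j-\widehat w)=e_j-Ju'/B$ lies in $K$ and attains this bound. The remaining identities follow by substitution. ∎

**Lemma A.2 (Flatness).** *For $v\in\mathbb R^m$ write $[v]_s=m^{-1/s}\|v\|_s$. Let $0<s_0<s_1<s_2$ and $A\ge1$. If $[v]_{s_2}\le A\alpha$ and $[v]_{s_1}\ge\alpha/A$, then*

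$$
A^{-C}\alpha\le[v]_s\le A\alpha\qquad(s_0\le s\le s_2),
$$

*where $C$ depends only on $s_0,s_1,s_2$.*

*Proof.* Hölder's inequality gives $[v]_{s_1}\le[v]_{s_0}^{\vartheta}[v]_{s_2}^{1-\vartheta}$ for some $\vartheta\in(0,1)$ depending only on the three indices. This bounds $[v]_{s_0}$ below, and $[v]_s$ is nondecreasing in $s$. ∎

#### A.1.2 Adding a layer to a Walsh design

Let $G$ be a finite power of $\mathbb Z/2\mathbb Z$, and $\widehat G$ its group of $\pm1$-valued characters. A nonempty set $\Lambda\subseteq\widehat G$ defines a matrix with these characters as rows. Its row space $V_\Lambda$ is translation invariant, so all certificates are translates of the one at $j=0$. We work with that one. Norms use counting measure. By Parseval and Cauchy–Schwarz,

$$
\|v\|_2^2\ge\frac{|G|}{|\Lambda|}\,v(0)^2\qquad(v\in V_\Lambda).\tag{4}
$$

Call $\Lambda$ *$A$-tight* if its certificate satisfies $\|u\|_2^2\le A|G|/|\Lambda|$. Below, $C_q$ denotes constants depending only on $q$.

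**Lemma A.3.** *Let $H$ be such a group, of order $b$, and let $1\le k\le b-1$. There is $T\subset\widehat H$ with $|T|=k$ such that $\gamma=k^{-1}\sum_{\phi\in T}\phi$ satisfies*

$$
\gamma(0)=1,\qquad\|\gamma'\|_q\le C_q\,b^{1/q-1/2}\sqrt{b/k-1}.
$$

*Proof.* Choose $T$ uniformly and fix $h\ne0$. Exactly half of the characters equal $1$ at $h$, so $\sum_{T}\phi(h)=-\sum_{T^c}\phi(h)$. Up to sign, this is a sum of $k_0=\min(k,b-k)$ draws without replacement from a balanced population of signs.

The expectation of a convex function of such a sum is at most its value for draws with replacement (Hoeffding, 1963, Theorem 4). Khintchine's inequality and $k_0\le2k(b-k)/b$ then give

$$
\mathbb E|\gamma(h)|^q\le C_q(k_0/k^2)^{q/2}\le C_q\big((b/k-1)/b\big)^{q/2}.
$$

Sum over $h\neq0$. ∎

**Lemma A.4 (Layer lemma).** *There is $b_0=b_0(q)$ with the following property. Let $\Lambda\subseteq\widehat G$ be $A$-tight with certificate $u$, where $|G|=M$. Let $H$ be a group as above, of order $b\ge b_0$, and suppose*

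$$
\frac{\|u\|_1}{A\sqrt{Mb}}\le\beta\le A\sqrt b\,\|u\|_2.\tag{5}
$$

*Then there is an $A'$-tight set $\tilde\Lambda\subset\widehat{G\times H}$ whose certificate satisfies*

$$
\|\tilde u'\|_s\asymp\|u'\|_s+\beta\,(Mb)^{1/s-1/2}\qquad(1\le s\le q).\tag{6}
$$

*The constant $A'$ and the implied constants depend only on $A$ and $q$.*

*Proof.* Write $u=\sum_{\chi\in\Lambda}c_\chi\chi$.

*Choice of parameters.* We choose $\Omega\subseteq\Lambda$ and $k\in\{1,\dots,b-1\}$. Let $\Pi$ be the orthogonal projection onto the span of $\Omega$, and put

$$
\nu=\sqrt{b/k-1},\qquad\beta_0=\nu\|\Pi u\|_2.
$$

In each of two cases we arrange $\beta_0\asymp\beta$.

- *Case 1: $\beta\ge\|u\|_2/\sqrt b$.* Take $\Omega=\Lambda$. The numbers $b/k-1$ run from $b-1$ down to $1/(b-1)$, with consecutive ratios at most $4$. By (5), some $k$ gives $\nu\asymp\beta/\|u\|_2$.
- *Case 2: $\beta<\|u\|_2/\sqrt b$.* Take $k=b-1$, so $\nu=(b-1)^{-1/2}$. Each character contributes $Mc_\chi^2\le\|u\|_1^2/M\le A^2b\beta^2$ to the total $\|u\|_2^2>b\beta^2$. Add characters to $\Omega$ until $\|\Pi u\|_2^2$ first reaches $b\beta^2$. It is then at most $(1+A^2)b\beta^2$.

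*The new design.* Take $T$ and $\gamma$ from Lemma A.3. For $\chi\in\Omega$, let $T_\chi=\epsilon_\chi T$, where the $\epsilon_\chi\in\widehat H$ are independent and uniform. For $\chi\in\Lambda\setminus\Omega$, let $T_\chi=\widehat H$. Define

$$
\tilde\Lambda=\{\chi\otimes\phi:\ \chi\in\Lambda,\ \phi\in T_\chi\}.
$$

The elements of $V_{\tilde\Lambda}$ are the functions $F(g,h)=\sum_{\chi\in\Lambda}\chi(g)f_\chi(h)$ with $f_\chi\in\operatorname{span}T_\chi$. Write $F=(v,\zeta)$, where $v$ is the restriction to $h=0$ and $\zeta$ the restriction to $h\ne0$. Then $v\in V_\Lambda$. Parseval on $G$ and (4) on $H$ give

$$
\|\zeta\|_2^2=M\sum_{\chi\in\Lambda}\|f_\chi'\|_2^2\ge M\nu^2\sum_{\chi\in\Omega}f_\chi(0)^2=\nu^2\|\Pi v\|_2^2.\tag{7}
$$

*A competitor.* Take $f_\chi=c_\chi\epsilon_\chi\gamma$ for $\chi\in\Omega$, and $f_\chi=c_\chi\mathbf 1_{\{0\}}$ otherwise. This gives $(u,\zeta_0)\in V_{\tilde\Lambda}$ with

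$$
\zeta_0(g,h)=\gamma(h)\sum_{\chi\in\Omega}c_\chi\chi(g)\epsilon_\chi(h).
$$

For each $h\ne0$, the $\epsilon_\chi(h)$ are independent uniform signs. Khintchine's inequality gives

$$
\mathbb E\|\zeta_0\|_q^q\le C_qM\|\gamma'\|_q^q\big(\|\Pi u\|_2^2/M\big)^{q/2}\le C_q\beta_0^q(Mb)^{1-q/2}.
$$

Fix shifts $\epsilon_\chi$ for which $\|\zeta_0\|_q^q$ satisfies this bound.

*Upper bounds for the certificate.* Now write $\tilde u=(v,\zeta)$. By minimality,

$$
\|v\|_q^q+\|\zeta\|_q^q\le\|u\|_q^q+\|\zeta_0\|_q^q.
$$

Clarkson's inequality for $q\ge2$ states that

$$
\Big\|\frac{v+u}2\Big\|_q^q+\Big\|\frac{v-u}2\Big\|_q^q\le\frac{\|v\|_q^q+\|u\|_q^q}2.
$$

The midpoint lies in $V_\Lambda$ and equals one at $0$, so its norm is at least $\|u\|_q$. Hence $2^{1-q}\|v-u\|_q^q\le\|v\|_q^q-\|u\|_q^q$. Combining these inequalities,

$$
\|v-u\|_q+\|\zeta\|_q\le C_q\,\beta_0\,(Mb)^{1/q-1/2}.\tag{8}
$$

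*Lower bound for the new layer.* In Case 1, (7), (4) and tightness give

$$
\|\zeta\|_2\ge\nu\|v\|_2\ge\nu\sqrt{M/|\Lambda|}\ge\beta_0/\sqrt A.
$$

In Case 2, (8) gives $\|v-u\|_2\le M^{1/2-1/q}\|v-u\|_q\le C_q\beta_0$. By (7),

$$
\|\zeta\|_2\ge\beta_0-\nu\|v-u\|_2\ge\beta_0\big(1-C_q/\sqrt{b-1}\big)\ge\beta_0/2
$$

once $b_0$ is large enough.

*The norms.* Regard $\zeta$ and $v-u$ as vectors in $\mathbb R^{Mb}$. By (8) and Lemma A.2 with indices $1,2,q$,

$$
\|\zeta\|_s\asymp\beta(Mb)^{1/s-1/2}\qquad(1\le s\le q).
$$

By (8) and Hölder's inequality, $\|v-u\|_s\lesssim\|\zeta\|_s$. Therefore

$$
\|\tilde u'\|_s\asymp\|v'\|_s+\|\zeta\|_s\asymp\|u'\|_s+\|\zeta\|_s,
$$

which is (6).

*Tightness.* By (6), $\|\tilde u\|_2^2\lesssim\|u\|_2^2+\beta^2$. In Case 1 the right side is of order

$$
(1+\nu^2)\|u\|_2^2\le\frac{AMb}{k|\Lambda|}=\frac{AMb}{|\tilde\Lambda|}.
$$

In Case 2 it is at most $2\|u\|_2^2\le2AM/|\Lambda|\le2AMb/|\tilde\Lambda|$. ∎

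#### A.1.3 Raising the rank

**Lemma A.5 (Splitting).** *Suppose an $n\times d$ design has $0<\|u'\|_q\le A$ for every spike, and let $0\le k\le Ad$ be an integer. There is an $(n+k)\times(d+k)$ design in which each spike has the same ratios $R_r$, $r\in[p-1,p]$, as some original spike, up to factors depending only on $A$ and $p$.*

*Proof.* Choose integers $1\le m_i\le A+2$ with sum $d+k$. Let $S:\mathbb R^d\to\mathbb R^{d+k}$ replace each coordinate $v_i$ by $m_i$ copies of $m_i^{-1/p}v_i$. Take a full-rank matrix with kernel $S(K)$. It has $n+k$ rows. It has no zero column, because a coordinate vector in $S(K)$ would yield one in $K$.

The map $S$ is an $\ell_p$ isometry. So the minimal kernel vector for any copy of spike $j$ is $\tilde z=m_j^{1/p}Sz^{(j)}$, and

$$
\|\tilde z'\|_r^r\asymp\|z'\|_r^r+(m_j-1).
$$

Since $\|z'\|_r\ge\|z'\|_p\ge1/A$, we get $\|\tilde z'\|_r\asymp\|z'\|_r$. Now apply (3). ∎

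### A.2 Proof of Theorem 3.1

For $y\in[1/q,1]$, put

$$
\psi(y)=(p-1)\,\rho\big(y/(p-1)\big),\qquad\omega=\psi(1/q).
$$

By Lemma A.1, having law $\rho$ means that $\|u'\|_s=d^{\psi(1/s)+o(1)}$ for $1\le s\le q$, uniformly in $j$. Condition (C1) is the same for $\psi$ as for $\rho$. The others become

$$
\text{(C2)}\ \ \psi(\tfrac12)\ge\tfrac{1-t}2,\qquad
\text{(C3)}\ \ q\omega\le1-t,\qquad
\text{(C4)}\ \ \psi'_+(\tfrac1q)\ge\max\{q\omega,-p\omega\}.
$$

#### A.2.1 Necessity

*(C1).* For nonzero $v\in\mathbb R^d$, Hölder's inequality shows that $y\mapsto\log_d\|v\|_{1/y}$ is convex with difference quotients in $[0,1]$. These properties pass to limits.

*(C2).* Since $\operatorname{tr}P=n$, some $j$ has $P_{jj}\le n/d$. For every $j$ we have $1=\langle u,Pe_j\rangle\le\|u\|_2\sqrt{P_{jj}}$, so

$$
\|u'\|_2^2\ge1/P_{jj}-1.\tag{9}
$$

For the chosen $j$, this is at least $d/n-1=d^{1-t+o(1)}$.

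*(C3).* Choose $j$ maximizing $P_{jj}$, so that $P_{jj}\ge n/d$, and put $v=Pe_j/P_{jj}$. Since $|P_{jk}|\le\sqrt{P_{jj}P_{kk}}\le P_{jj}$, we have $\|v\|_\infty\le1$. Thus

$$
\|u\|_q^q\le\|v\|_q^q\le\|v\|_2^2=1/P_{jj}\le d/n.
$$

*(C4).* If $u^{(j)}_k\ne0$, then $u^{(j)}/u^{(j)}_k$ competes with $u^{(k)}$. The same holds for the minimal kernel vectors. Hence

$$
|u^{(j)}_k|\le\frac{\|u^{(j)}\|_q}{\|u^{(k)}\|_q}\le d^{o(1)},\qquad
|z^{(j)}_k|\le\frac{\|z^{(j)}\|_p}{\|z^{(k)}\|_p}\le d^{o(1)},
$$

where the last inequalities use (3) and uniformity in the spike.

Because $z'=-Ju'/B$ and $B=d^{q\omega+o(1)}$, the second bound gives $\|u'\|_\infty\le d^{p\omega+o(1)}$. So $\|u'\|_\infty\le d^{a+o(1)}$ with $a=\min(0,p\omega)$. Inserting this into $\|u'\|_q^q\le\|u'\|_\infty^{q-s}\|u'\|_s^s$ yields

$$
\psi(y)\ge\omega+q(\omega-a)(y-1/q).
$$

Finally, $q(\omega-a)=\max\{q\omega,-p\omega\}$, because $q(p-1)=p$.

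#### A.2.2 Sufficiency

**Step 1: reduction to piecewise linear laws.** The function $y-t/q$ satisfies (C1)–(C4), with strict inequality in (C2). The conditions are preserved by convex combinations. They are also preserved by linear interpolation on a grid containing $1/q$, $1/2$ and $1$, since interpolating a convex function cannot decrease its initial slope.

Every admissible $\psi$ is therefore a uniform limit of admissible piecewise linear functions with strict (C2). For each such function and all large $N$, we construct designs with

$$
d\asymp N,\qquad n\asymp N^t,\qquad\|u'\|_s\asymp N^{\psi(1/s)},
$$

uniformly in $j$ and $s\in[1,q]$, and with $d/n\to\kappa$ if $t=1$. The constants do not depend on $N$. Taking $N$ large enough for each successive approximant then proves the theorem.

**Step 2: normalization.** Fix such a $\psi$. Put

$$
\tau=q\max(\omega,0),\qquad\psi_0(y)=\psi(y)-\tau y.
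$$

By (C3), $\tau\le1-t$. By (C1) and (C4), the slopes of $\psi_0$ lie in $[0,1-\tau]$. Also $\psi_0(1/q)=\min(\omega,0)$, and strict (C2) gives $\psi_0(1/2)>0$.

Write $\psi_0=\max_{1\le\ell\le L}\lambda_\ell$, where the $\lambda_\ell$ are its affine pieces, with slopes $\theta_1<\dots<\theta_L$. Set $\lambda_0\equiv0$ and $\theta_0=0$. We claim that

$$
\lambda_\ell(0)\le\lambda_{\ell-1}(0),\qquad\lambda_\ell(1)\ge\lambda_{\ell-1}(1)\qquad(1\le\ell\le L).\tag{10}
$$

For $\ell\ge2$, this holds because consecutive pieces cross inside $(1/q,1)$. For $\ell=1$,

$$
\lambda_1(0)=\min(\omega,0)-\theta_1/q\le0,\qquad\lambda_1(1)=\min(\omega,0)+\theta_1/p\ge0,
$$

the last inequality by (C4).

**Step 3: adding the layers.** We construct tight Walsh sets on groups of order $M_\ell\asymp N^{\theta_\ell}$ whose certificates satisfy

$$
\|u'\|_s\asymp\sum_{i=1}^{\ell}N^{\lambda_i(1/s)}\qquad(1\le s\le q).
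$$

For $\ell=0$, take the trivial group with its single character, so that $u=1$ and $u'=0$.

Given stage $\ell-1$, let $M=M_{\ell-1}$. Choose a power of two $b\ge b_0$ with $b\asymp N^{\theta_\ell-\theta_{\ell-1}}$, and put $\beta=N^{\lambda_\ell(1/2)}$. Including the spike coordinate, the current certificate has $\|u\|_s\asymp\sum_{i=0}^{\ell-1}N^{\lambda_i(1/s)}$. So (10) gives

$$
\beta\sqrt{Mb}\asymp N^{\lambda_\ell(1)}\gtrsim\|u\|_1,\qquad
\frac\beta{\sqrt{Mb}}\asymp N^{\lambda_\ell(0)}\le N^{\lambda_{\ell-1}(0)}\lesssim\frac{\|u\|_2}{\sqrt M}.
$$

These are the hypotheses (5). Lemma A.4 adds the term $\beta(Mb)^{1/s-1/2}\asymp N^{\lambda_\ell(1/s)}$, which completes the induction.

Now form a block-diagonal matrix from $\lceil N^{1-\tau-\theta_L}\rceil$ copies of stage $L$. Each certificate is supported on its own block and is unchanged. The result is an $n_0\times d_0$ design with

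$$
d_0\asymp N^{1-\tau},\qquad\|u'\|_s\asymp N^{\psi_0(1/s)}
$$

for every spike. Tightness and (4) give $d_0/n_0\asymp\|u\|_2^2\asymp N^{2\psi_0(1/2)}$. By strict (C2),

$$
n_0\asymp N^{1-2\psi(1/2)}=o(N^t).
$$

**Step 4: setting the rank.** Since $\psi_0(1/q)\le0$, the norms $\|u'\|_q$ are bounded, and Lemma A.5 applies.

- If $t<1$, use $k=\lceil N^t\rceil$. This is $O(d_0)$ because $t\le1-\tau$.
- If $t=1$, then $\tau=0$ and $n_0=o(d_0)$. Use $k=\lceil d_0/(\kappa-1)\rceil$, which gives $(d_0+k)/(n_0+k)\to\kappa$.

In both cases the rank is now of order $N^t$, the dimension is of order $N^{1-\tau}$, and still $\|u'\|_s\asymp N^{\psi_0(1/s)}$. If $\tau=0$ we are done.

**Step 5: the bulk side of the elbow.** If $\tau>0$, repeat every column $m=\lceil N^\tau\rceil$ times. The rank is unchanged and the dimension becomes of order $N$. The row space consists of the vectors $(v,\dots,v)$, so the new certificate is $\tilde u=(u,\dots,u)$. Here $\psi_0\ge0$, and therefore

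$$
\|\tilde u'\|_s=\big(m\|u\|_s^s-1\big)^{1/s}\asymp N^{\tau/s+\psi_0(1/s)}=N^{\psi(1/s)}.
$$

This completes the proof. ∎

## Appendix B. Arbitrary targets and Gaussian designs

### B.1 Proof of Proposition 3.2

The inverse of $J$ is $J^{-1}a=\operatorname{sgn}(a)|a|^{p-1}$. Considering equal and opposite signs separately gives

$$
|J^{-1}a-J^{-1}b|\le2^{2-p}|a-b|^{p-1}.
$$

For any labels, first-order optimality gives $J^{-1}\widehat w\in V$. Hence

$$
4^{2-p}\|\widehat w-w^\star\|_{r_\star}^{r_\star}\ge\|J^{-1}\widehat w-J^{-1}w^\star\|_2^2\ge\|(I-P)J^{-1}w^\star\|_2^2.
$$

The vector $J^{-1}w^\star$ has second-moment matrix $d^{-1}\|w^\star\|_{r_\star}^{r_\star}I$. Take expectations and use $\operatorname{tr}(I-P)=d-n$. ∎

### B.2 The Gaussian law and Proposition 4.4

**A common upper bound.** Let the rows be i.i.d. $\mathcal N(0,\Sigma)$ with condition number at most $d^c$, in regime $t>c$. As in the debiasing literature (Javanmard and Montanari, 2014), consider

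$$
v=n^{-1}X^\top X\Sigma^{-1}e_j\in V.
$$

Its $k$th entry is an average of $n$ independent products of two centered Gaussian variables. Each product has mean $\delta_{jk}$, and the two variances multiply to $\Sigma_{kk}(\Sigma^{-1})_{jj}\le d^c$. Bernstein's inequality and a union bound give, with high probability and for all $j$,

$$
\|v-e_j\|_\infty\le Cd^{c/2}\sqrt{\log d/n}=d^{-(t-c)/2+o(1)}.\tag{11}
$$

Comparing $u$ with $v/v_j$ in $\ell_q$ and then applying Hölder's inequality gives

$$
\|u'\|_s\le d^{1/s-(t-c)/2+o(1)}\qquad(1\le s\le q).\tag{12}
$$

With $t=1$ and Lemma A.1, this is the upper bound in Proposition 4.4.

**The isotropic case.** If $\Sigma=I$, rotational invariance shows that $1/P_{jj}-1$ is distributed as a ratio $\chi^2_{d-n}/\chi^2_n$ of independent variables. With high probability it equals $d^{1-t+o(1)}$ for all $j$. Combining (9), (12) and Lemma A.2 gives $\|u'\|_s=d^{1/s-t/2+o(1)}$. This is the law $\rho_G$.

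**Paired features.** Let $\kappa>2$, and let columns $2i-1$ and $2i$ be $g_i+d^{-c/2}\tilde g_i$ and $g_i-d^{-c/2}\tilde g_i$. The covariance has eigenvalues $2$ and $2d^{-c}$, so its condition number is $d^c$.

Take $j=1$ and put $\Gamma=[g_2,\dots,g_{d/2}]$. For $m\ge n$, an $n\times m$ standard Gaussian matrix has least singular value at least $\sqrt m-\sqrt n-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001). Since $\kappa>2$, the system $\Gamma a=\tilde g_1$ therefore has a solution with $\|a\|_2\le C$, except with exponentially small probability. The kernel then contains

$$
e_1-e_2-d^{-c/2}\sum_{i\ge2}a_i(e_{2i-1}+e_{2i}).
$$

By symmetry and a union bound, such a vector exists for every spike. Since $c<1-2/q=2/p-1$, it follows that

$$
\|z'\|_p\lesssim1+d^{1/p-(1+c)/2}\lesssim d^{1/p-(1+c)/2}.
$$

On the other hand, $\langle z,v\rangle=0$ and (11) give $\|z'\|_1\ge d^{(1-c)/2-o(1)}$. Lemma A.2 with indices $p-1,1,p$ now yields

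$$
\|z'\|_r=d^{1/r-(1+c)/2+o(1)}\qquad(p-1\le r\le p).
$$

Substituting into (3) gives $R_r=d^{1/r-(1-c)/r_\star+o(1)}$. ∎
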